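# Nonconvex block-sparse compressed sensing with correlated Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices with independent Gaussian entries, mixed $l_2/l_p$-minimization with small $p$ removes the logarithmic factor from the number of measurements. We prove that independence is not needed for this. Let $\Phi$ be an $M\times N$ matrix with centered, jointly Gaussian entries such that $\mathbb E\,\Phi^*\Phi=MI$ and every column has covariance at most $\kappa^2I$. Gaussian convolutions with any fixed set of rows, Toeplitz matrices and Gabor systems are examples with $\kappa=1$. For $m$ blocks of length $d$, suppose that $p\le c/\ln^2(e\kappa^2kd)$ and $M\ge C\kappa^2kd\,(1+p\ln(m/k))$. Then, with probability at least $1-2/N$, global $l_2/l_p$-minimization stably recovers all block $k$-sparse signals. For this class of matrices, neither the number of measurements nor the range of $p$ can be improved by more than a constant factor in general.

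**Keywords:** Compressed sensing; Block-sparse recovery; Mixed $l_2/l_p$-minimization; Random convolution; Restricted singular value

## 1. Introduction

In channel estimation, radar and coded imaging, a signal $\mathbf x\in\mathbb C^N$ is observed through $\mathbf y=\Phi\mathbf x$, where the physics dictates the form of the $M\times N$ matrix $\Phi$. Only a probe or a mask can be randomized, so the entries of $\Phi$ are strongly dependent.

Let $N=md$ and divide $\mathbf x$ into blocks $\mathbf x[1],\dots,\mathbf x[m]$ of length $d$. The signal is block $k$-sparse if at most $k$ blocks are nonzero. For $0<p\le1$ and a noise level $\epsilon\ge0$, mixed $l_2/l_p$-minimization is the program

$$\min_{\mathbf z}\ \|\mathbf z\|_{2,p}^p=\sum_{i=1}^m\|\mathbf z[i]\|_2^p\quad\text{subject to }\|\Phi\mathbf z-\mathbf y\|_2\le\epsilon.\tag{1}$$

For $d=1$, Chartrand and Staneva [1] proved that $O(k+pk\ln(N/k))$ independent Gaussian measurements suffice; see also [2]. No matrix does better, up to a constant [3]. Wang, Wang and Xu [4] extended the restricted $p$-isometry property to blocks and obtained $O(kd+pk\ln(m/k))$. The logarithm therefore disappears as $p$ decreases. These proofs take a union bound over supports and rely on the independence of the rows.

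For structured matrices the known bounds concern $l_1$-minimization.

- Haupt et al. [5] needed order $k^2\ln N$ rows for Toeplitz matrices.
- Krahmer, Mendelson and Rauhut [6] obtained $k\ln^2k\ln^2N$ for subsampled convolutions and Gabor systems. For convolutions this was improved to $k\ln^2k\ln N$ in [7].
- Mendelson, Rauhut and Ward [8] reached $k\ln(N/k)$ for convolutions with a random row set and $k\lesssim\sqrt{N/\ln N}$.
- Block-diagonal matrices are treated in [9].

Such bounds carry over to $p<1$, as in [10], but the number of rows does not decrease. At the other extreme, generic Gabor systems on cyclic groups have full spark [11], which gives no estimate of stability. To our knowledge, no quantitative gain from nonconvexity has been proved for these matrices.

In this paper we prove such a gain for every isotropic Gaussian matrix whose columns have covariance at most $\kappa^2I$. The main result, Theorem 3.1, states that if $M\ge C\kappa^2K$, then with probability at least $1-2/N$ all $K$-sparse vectors satisfy

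$$\|\Phi\mathbf x\|_2\ge\sqrt M\exp\Big(-C\frac{\kappa^2K}{M}\ln N-C\ln^2(e\kappa^2K)\Big)\|\mathbf x\|_2 .\tag{2}$$

It follows that, for $p\le c/\ln^2(e\kappa^2kd)$, order $\kappa^2kd(1+p\ln(m/k))$ measurements suffice for (1). For $d=\kappa=1$ this is the optimal order found in [1]. Section 4 shows that the squared logarithm cannot be avoided.

The difficulty is that the covariance of $\Phi\mathbf x$ may have rank as low as $M/(\kappa^2K)$, which rules out a union bound over supports. We show that vectors with a nearly degenerate covariance have correspondingly small entropy, at a resolution chosen separately for each vector.

Several ingredients are borrowed. Writing $\Phi\mathbf x$ as a matrix applied to the probe, and covering by Maurey's method, follow [6]. Balancing entropy against small-ball probability follows [12]. The tangent-space splitting of a low-rank matrix is familiar from [13].

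## 2. Restricted singular values and recovery

We first reduce recovery to a lower bound that is allowed to be very small. Below, $\mathbf x_k$ keeps the $k$ blocks of $\mathbf x$ with the largest norms, and $\boldsymbol\phi_n$ is the $n$th column of $\Phi$.

**Definition 2.1.** The restricted singular value $s_K(\Phi)$ is the minimum of $M^{-1/2}\|\Phi\mathbf x\|_2$ over unit vectors with at most $K$ nonzero entries.

**Theorem 2.1.** *Let $\nu\ge1$ satisfy $\max_n\|\boldsymbol\phi_n\|_2\le\nu\sqrt M$, and let $s=s_{4kd}(\Phi)>0$. Put $B=4\nu\sqrt{kd}/s$ and suppose that $B^p\le4/3$. Then, whenever $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, every minimizer $\mathbf x^*$ of (1) obeys*

$$\|\mathbf x-\mathbf x^*\|_2\le22^{1/p}\Big(\frac{\|\mathbf x-\mathbf x_k\|_{2,p}}{k^{1/p-1/2}}+\frac{\epsilon}{\sqrt M}\Big).\tag{3}$$

**Proof.** The argument is a variant of those in [1,4]. Write $\mathbf h=\mathbf x^*-\mathbf x=\mathbf h'+\mathbf h''$, where $\mathbf h'$ consists of the $4k$ largest blocks. Set

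$$w=k^{1/2-1/p}\|\mathbf h\|_{2,p},\qquad\tau=k^{1/2-1/p}\|\mathbf x-\mathbf x_k\|_{2,p},\qquad u=\frac{2\epsilon}{s\sqrt M}.$$

Each block of $\mathbf h''$ has norm at most $(4k)^{-1/p}\|\mathbf h\|_{2,p}$. Hence

$$\|\mathbf h''\|_1\le\sqrt d\,(4k)^{1-1/p}\|\mathbf h\|_{2,p},\qquad\|\mathbf h''\|_2\le2\cdot4^{-1/p}w.$$

Since $\|\Phi\mathbf h\|_2\le2\epsilon$ and $\|\Phi\mathbf h''\|_2\le\nu\sqrt M\|\mathbf h''\|_1$, we obtain

$$\|\mathbf h'\|_2\le u+B\,4^{-1/p}w\le u+3^{-1/p}w.$$

Let $T_0$ index the blocks kept in $\mathbf x_k$. Minimality of $\mathbf x^*$ and Hölder's inequality give

$$\|\mathbf h\|_{2,p}^p\le2\|\mathbf h_{T_0}\|_{2,p}^p+2\|\mathbf x-\mathbf x_k\|_{2,p}^p,\qquad\|\mathbf h_{T_0}\|_{2,p}\le k^{1/p-1/2}\|\mathbf h'\|_2.$$

Thus $w^p\le2u^p+\frac23w^p+2\tau^p$, and so $w\le12^{1/p}\max(u,\tau)$. It follows that $\|\mathbf h\|_2\le u+3\cdot3^{-1/p}w\le4\cdot4^{1/p}\max(u,\tau)$. Finally, $u\le(4/3)^{1/p}\epsilon/\sqrt M$, which gives (3). □

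## 3. Correlated Gaussian random matrices

**Definition 3.1.** A real or complex $M\times N$ random matrix is *$\kappa$-admissible* if the real and imaginary parts of its entries are centered and jointly Gaussian, and

$$\mathbb E\,\Phi^*\Phi=MI_N,\qquad\mathbb E\,\boldsymbol\phi_n\boldsymbol\phi_n^*\preceq\kappa^2I_M\quad\text{for all }n.$$

Necessarily $\kappa\ge1$. The following examples, with a standard Gaussian probe $\mathbf g$, are checked directly.

- A convolution $\Phi_{\omega,n}=g_{\omega-n}$ on a finite abelian group or on $\mathbb Z$, with $\omega$ in any fixed set of size $M$, has $\kappa=1$. This includes partial circulant and Toeplitz matrices.
- The Gabor system of all time-frequency shifts of $\mathbf g$ has $\kappa=1$.
- Let $F_\Omega$ be any $M$ rows of the unnormalized Fourier matrix, and let $\Psi$ be unitary. The masked Fourier matrix $F_\Omega\operatorname{diag}(\mathbf g)\Psi$ is admissible with $\kappa^2=N\max|\Psi_{jn}|^2$.

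Every admissible matrix can be written as $\boldsymbol\phi_n=U_n\mathbf g$, with $\mathbf g\sim\mathcal N(0,I_D)$ real and $U_n\in\mathbb C^{M\times D}$ deterministic. For $M\times D$ matrices, let $\|X\|$ be the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ the singular values. We use the *normalized* quantities

$$\langle X,Y\rangle=\frac{\operatorname{tr}(XY^*)}M,\qquad\|X\|_F^2=\langle X,X\rangle,\qquad\|X\|_{(r)}^2=\frac1M\sum_{h\le r}\sigma_h(X)^2.$$

The last expression defines a norm, and $|\langle Y,X\rangle|\le\|Y\|_F\|X\|_{(r)}$ when $\operatorname{rank}Y\le r$. Distances between matrices refer to $\|\cdot\|_F$.

Admissibility says that the $U_n$ are orthonormal and $\|U_n\|\le\kappa$. Fix $K\ge1$, and put $L=\kappa^2K$ and $V_{\mathbf x}=\sum_nx_nU_n$. Then

$$\Phi\mathbf x=V_{\mathbf x}\mathbf g,\qquad\|V_{\mathbf x}\|_F=\|\mathbf x\|_2,\qquad\|V_{\mathbf x}\|^2\le L\|\mathbf x\|_2^2\ \text{ for $K$-sparse }\mathbf x.\tag{4}$$

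Throughout, $C$ and $c$ denote positive absolute constants. We fix

$$\theta=e^{-20},\qquad\varepsilon_0=10^{-4},\qquad\Lambda=\ln(eN)+\ln(eL)\ln(eM),$$

and assume $M\ge2L/\varepsilon_0$.

**Lemma 3.1.** *(i) If $A_1,\dots,A_t$ are $M\times D$ matrices with $\|A_j\|\le\kappa$, and the $\xi_j$ are independent signs or standard Gaussians, then*

$$\mathbb E\Big\|\sum_j\xi_jA_j\Big\|_{(r)}^2\le C\kappa^2t\,\frac rM\ln\Big(e+\frac Mr\Big).$$

*(ii) Let $q$ be a seminorm on $\mathbb R^n$ and $\mathbf w$ a standard Gaussian vector. The Euclidean unit ball can be covered by $\exp(C(\mathbb E\,q(\mathbf w))^2/\rho^2)$ balls of $q$-radius $\rho$.*

**Proof.** Part (ii) is the dual Sudakov inequality [14, Section 3.3].

For (i), let $b\ge2$. The noncommutative Khintchine inequality [15] bounds the $L^b$ norm of the Schatten $b$-norm of the sum by $C\sqrt b$ times the larger Schatten $b$-norm of $(\sum A_jA_j^*)^{1/2}$ and $(\sum A_j^*A_j)^{1/2}$. Both sums have operator norm at most $\kappa^2t$ and trace at most $\kappa^2tM$. The bound is therefore at most $C\kappa\sqrt{bt}\,M^{1/b}$. Now use $\sum_{h\le r}\sigma_h^2\le r^{1-2/b}(\sum_h\sigma_h^b)^{2/b}$ with $b=2\ln(e+M/r)$. □

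Call two indices $n,n'$ *neighbors* if $n=n'$ or $\|U_nU_{n'}^*\|>\kappa^2/K$. The next lemma is the reason that $\ln N$ appears only to the first power in (2).

**Lemma 3.2.** *Each index has at most $2M^5$ neighbors. If $\mathbf z$ is supported on a set $R$ with $|R|\le K$, in which each index has at most $a\ge1$ neighbors, then $\|V_{\mathbf z}\|^2\le2\kappa^2a\|\mathbf z\|_2^2$.*

**Proof.** Let $\mathbf u_h$ be row $h$ of $U_n$. Let $E$ be the matrix whose row $j$ is $\mathbf u_h$ and whose other rows vanish. Then $(U_{n'}U_n^*)_{jh}=M\langle U_{n'},E\rangle$, so Bessel's inequality gives

$$\sum_{n'}|(U_{n'}U_n^*)_{jh}|^2\le M\|\mathbf u_h\|_2^2.$$

Summing over $j$ and $h$ yields $\sum_{n'}\|U_{n'}U_n^*\|^2\le M^3$. Since $K\le M$, the first claim follows. For the second,

$$\|V_{\mathbf z}\|^2\le\sum_{n,n'}|z_n||z_{n'}|\,\|U_nU_{n'}^*\|\le\kappa^2a\|\mathbf z\|_2^2+\frac{\kappa^2}K\|\mathbf z\|_1^2\le2\kappa^2a\|\mathbf z\|_2^2.\qquad\square$$

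**Lemma 3.3.** *Suppose that $\|V-V^\circ\|_F\le\delta$, and that each of $V,V^\circ$ is within $\theta^2\delta$ of a matrix of rank at most $r$. Let $r'$ be the least rank of a matrix within $\theta^{-2}\delta$ of $V^\circ$, and put $\beta=r-r'+1$. Let $P$ and $Q$ project onto the first $r'$ left and right singular vectors of $V^\circ$. Then $(I-P)V(I-Q)$ is within $17\theta^2\delta$ of a matrix of rank at most $3\beta$.*

**Proof.** The case $r'=0$ is immediate. Otherwise let $\sigma=\sigma_{r'}(V^\circ)$. Minimality of $r'$ gives $\beta\sigma^2\ge M(\theta^{-4}-\theta^4)\delta^2$, so

$$\delta\sqrt{M/\beta}\le2\theta^2\sigma.$$

Choose $Y$ of rank at most $r$ within $\theta^2\delta$ of $V$. Write $Y-V^\circ=Z+H$, where $Z$ consists of the first $\beta$ terms of the singular value decomposition. Then $\|H\|_F\le2\delta$ and $\|H\|\le2\delta\sqrt{M/\beta}\le4\theta^2\sigma$.

The matrix $A=V^\circ+H=Y-Z$ has rank at most $r+\beta$. Split it into blocks according to $P$ and $Q$. The off-diagonal blocks are blocks of $H$, and $\|A_{11}^{-1}\|\le2/\sigma$. Hence

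$$\|A_{21}A_{11}^{-1}A_{12}\|_F\le16\theta^2\delta.$$

The Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$ has rank $\operatorname{rank}A-r'\le2\beta$. Adding the lower right blocks of $Z$ and $V-Y$ proves the lemma. □

We now attach a *profile* to each $K$-sparse unit vector $\mathbf x$. For an integer $j$, let

- $r_j$ be the least rank of a matrix within $\theta^j$ of $V_{\mathbf x}$;
- $k_j$ be the least support size of a vector within $\theta^j$ of $\mathbf x$.

Both sequences are nondecreasing and vanish for $j\le0$. For $j\ge1$,

$$\frac M{2L}\le r_j\le M,\qquad\sigma_{r_j}(V_{\mathbf x})>\theta^j.\tag{5}$$

The lower bound on $r_j$ follows from (4), and the last inequality from the minimality of $r_j$. For $j\ge1$ also define

$$t_j=\Big\lfloor\frac{2\kappa^2(k_j-k_{j-3})r_j}{\varepsilon_0M}\Big\rfloor.$$

The following is the key estimate. Logarithmic factors multiply only the *increments* of the profile.

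**Lemma 3.4.** *Let $i\ge1$. Let $\mathcal X$ be a set of $K$-sparse unit vectors of diameter at most $\theta^{i-2}$, all with the same values of $r_{i-4}$, $r_i$ and $t_i$. Then $\mathcal X$ can be partitioned into at most $e^{H_i}$ sets of diameter at most $\theta^{i-1}$, where*

$$H_i=C\frac LM\big[r_i+(r_i-r_{i-4})\ln(eL)\big]+Ct_i\Lambda.\tag{6}$$

**Proof.** Write

$$\delta=\theta^{i-2},\quad r=r_i,\quad t=t_i,\quad\beta=r_i-r_{i-4}+1,\quad a=\frac{\varepsilon_0M}{\kappa^2r}.$$

Fix $\mathbf x^\circ\in\mathcal X$ and let $T$ be its support. Take $P,Q$ from Lemma 3.3 with $V^\circ=V_{\mathbf x^\circ}$ and $r'=r_{i-4}$.

*Step 1: few important coordinates lie outside $T$.* For $\mathbf x\in\mathcal X$, let $S(\mathbf x)$ consist of those among its $k_i$ largest coordinates that are not in $T$. Put $b=k_i-k_{i-3}$. We claim that

$$|S(\mathbf x)|\le2b<(t+1)a.\tag{7}$$

The second inequality is the definition of $t$. The first is clear if $k_{i-3}=0$. Otherwise, the $k_{i-3}$th largest modulus $v$ satisfies $(b+1)v^2\ge(\theta^{-2}-\theta^4)\delta^2\ge2\delta^2$. The part of $\mathbf x$ outside $T$ has norm at most $\delta$. So at most $\lfloor(b+1)/2\rfloor\le b$ of the $k_{i-3}$ largest coordinates lie outside $T$, which proves (7).

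Let $\bar{\mathbf x}$ be the restriction of $\mathbf x$ to $T\cup S(\mathbf x)$. Then $\|\mathbf x-\bar{\mathbf x}\|_2\le\theta^2\delta$.

*Step 2: seeds.* Starting from $S(\mathbf x)$, repeat the following operation. If some remaining index has more than $a$ remaining neighbors, call it a seed and delete those neighbors, itself included. By (7) there are at most $t$ seeds.

Partition $\mathcal X$ into at most $(N+1)^t$ classes according to the set of seeds, and work within one class. Let $\Gamma$ be the set of all neighbors of the seeds outside $T$. Then $|\Gamma|\le2M^6$, and $\Gamma$ is empty if $t=0$.

The undeleted indices form $R(\mathbf x)=S(\mathbf x)\setminus\Gamma$. If this set is nonempty, then $a\ge1$. Lemma 3.2 gives

$$\|V_{\mathbf z}\|_{(2r)}^2\le4\varepsilon_0\|\mathbf z\|_2^2\quad\text{for $\mathbf z$ supported on }R(\mathbf x).\tag{8}$$

*Step 3: a seminorm that controls distances.* Define

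$$q(\Delta)=\|PV_{\Delta_T}\|_F+\|V_{\Delta_T}Q\|_F+\|V_{\Delta_T}\|_{(6\beta)}+\|V_{\Delta_\Gamma}\|_{(2r)},$$

with the third term omitted when $\beta\le\varepsilon_0M/L$. In that case (4) bounds it by $\sqrt{6\varepsilon_0}\|\Delta\|_2$.

Let $\Delta=\bar{\mathbf x}-\bar{\mathbf x}'$ for two members of the class. We claim that

$$\|\Delta\|_2\ge400\theta^2\delta\quad\Longrightarrow\quad\|\Delta\|_2\le2q(\Delta).\tag{9}$$

The definition of $r$ and Lemma 3.3 give two decompositions,

$$V_\Delta=W_1+E_1=PV_\Delta+(I-P)V_\Delta Q+W_2+E_2.$$

Here $\operatorname{rank}W_1\le2r$, $\operatorname{rank}W_2\le6\beta$, and $\|E_1\|_F,\|E_2\|_F\le36\theta^2\delta\le0.1\|\Delta\|_2$. In particular, $\|W_1\|_F,\|W_2\|_F\le1.1\|\Delta\|_2$.

Split $\Delta$ over the four disjoint sets $T$, $\Gamma$, $R(\mathbf x)$ and $R(\mathbf x')\setminus R(\mathbf x)$. Expand the second factor of $\|\Delta\|_2^2=\langle V_\Delta,V_\Delta\rangle$ accordingly. Use the second decomposition against the part on $T$, and the first against the other three parts. With (8), this gives

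$$\|\Delta\|_2^2\le1.1\|\Delta\|_2\,q(\Delta)+\big(0.2+4.4\sqrt{\varepsilon_0}+1.1\sqrt{6\varepsilon_0}\big)\|\Delta\|_2^2.$$

The bracket is less than $0.3$, so (9) follows.

*Step 4: halving the diameter.* Consider a set of vectors $\bar{\mathbf x}$ from the class, of diameter at most $\rho$, where $\rho\ge800\theta^2\delta$. Subtract one member from all the others. We cover the parts on $T$ and on $\Gamma$ separately.

The parts on $T$ lie in a Euclidean ball of radius $\rho$. Let $\mathbf w$ be standard Gaussian on $\mathbb C^T=\mathbb R^{2|T|}$. Since $P$ and $Q$ have rank at most $r$,

$$\mathbb E\|PV_{\mathbf w}\|_F^2\le\frac{2Lr}M,\qquad\mathbb E\|V_{\mathbf w}Q\|_F^2\le\frac{2Lr}M.$$

If the third term of $q$ is present, then $\beta>\varepsilon_0M/L\ge2$, so $\beta\le2(r_i-r_{i-4})$. In that case Lemma 3.1(i) gives

$$\mathbb E\|V_{\mathbf w}\|_{(6\beta)}^2\le C\frac LM(r_i-r_{i-4})\ln(eL).$$

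By Lemma 3.1(ii), the parts on $T$ have a cover of $q$-radius $\rho/20$ whose log-cardinality is bounded by the first term of (6).

The parts on $\Gamma$ vanish if $t=0$. For $t\ge1$ they have at most $4ta$ nonzero entries, by (7). They therefore lie in the convex hull of $0$ and the vectors $\pm\mu\mathbf e_n$, $\pm\mathrm i\mu\mathbf e_n$ with $n\in\Gamma$, where $\mu=2\rho\sqrt{2ta}$.

Approximate a point of this hull by the average of $h$ independent random vertices having that point as their mean. Symmetrization, Lemma 3.1(i) and (5) bound the expected error in $q$ by

$$C\mu\sqrt{\frac{\kappa^2r\ln(eL)}{Mh}}\le C\rho\sqrt{\frac{t\ln(eL)}h}.$$

This is at most $\rho/20$ for some $h\le Ct\ln(eL)$. There are at most $(4|\Gamma|+1)^h\le e^{Ct\Lambda}$ such averages.

The two covers partition our set into pieces of $q$-diameter at most $\rho/5$. By (9), each piece has Euclidean diameter at most $\rho/2$.

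Start with $\rho=2\delta$ and repeat this halving a bounded number of times, until the diameter is at most $\theta\delta/2$. Returning from $\bar{\mathbf x}$ to $\mathbf x$ adds at most $2\theta^2\delta$ to it. Including the choice of seeds, we obtain (6). □

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. If $\Phi$ is $\kappa$-admissible and $M\ge C\kappa^2K$, then with probability at least $1-2/N$,*

$$s_K(\Phi)\ge\exp\Big(-C\frac{\kappa^2K}M\ln N-C\ln^2(e\kappa^2K)\Big)\tag{10}$$

*and $\max_n\|\boldsymbol\phi_n\|_2\le\nu\sqrt M$, where $\nu=1+2\kappa\sqrt{(\ln N)/M}$.*

**Proof.** Each $\|U_n\mathbf g\|_2$ is $\kappa$-Lipschitz in $\mathbf g$ and has mean at most $\sqrt M$. By Gaussian concentration, the bound on the columns fails with probability at most $1/N$.

For a large absolute constant $C_1$, put

$$\ell=\lceil\ln(3\nu L)\rceil+2,\qquad\alpha=\frac{C_1\kappa^2\Lamb da}M,$$

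that is, $\alpha K=C_1L\Lambda/M$, and let

$$J_0=\lceil2\ell+\alpha K\rceil,\qquad J_1=J_0+\lceil\ell\ln(2L)+\alpha K\rceil.$$

We shall prove that $s_K(\Phi)\ge\theta^{J_1}$.

*Step 1: choice of resolution.* For each $K$-sparse unit vector, choose $J\in\{1,\dots,J_1\}$ maximizing

$$j-\ell\ln r_j-\alpha k_j.$$

Comparison with $j=J_1$, using (5), shows that $J\ge J_0$. Comparison with $1\le j\le J$ gives

$$r_j\ge r_Je^{-(J-j)/\ell},\qquad\alpha(k_J-k_j)\le J-j.\tag{11}$$

The second inequality also holds for $j\le0$, because $J\ge\alpha K$.

Let $G=\sum_{j=1}^{J-\ell}r_j$. By (11), the last $\ell$ terms of this sum show that $\ell r_J\le e^2G$. Consequently

$$\sum_{j=1}^Jr_j\le9G,\qquad\ln(eL)\sum_{j=1}^J(r_j-r_{j-4})\le4\ell r_J\le30G.\tag{12}$$

For $1\le h\le J$, (11) also gives

$$\sum_{j=h}^J(k_j-k_{j-3})\le3(k_J-k_{h-3})\le\frac{9(J-h+1)}\alpha.$$

Multiply by $r_h-r_{h-1}\ge0$ and sum over $h$. This yields $\sum_{j=1}^J(k_j-k_{j-3})r_j\le81G/\alpha$, and hence

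$$\Lambda\sum_{j=1}^Jt_j\le\frac{162}{\varepsilon_0C_1}G.\tag{13}$$

Finally, $G\ge(J-\ell)M/(2L)$ by (5). Therefore

$$G\ge\max\{\ln N,\ J,\ M/(2L)\}.\tag{14}$$

*Step 2: entropy.* Group the vectors according to $J$ and $(r_j,t_j)_{1\le j\le J}$. Each group has diameter at most $2\le\theta^{-1}$. Applying Lemma 3.4 for $i=1,\dots,J$ partitions it into $\mathcal N$ pieces of diameter at most $\theta^{J-1}$. By (12) and (13), if $C_1$ and $M/L$ exceed suitable absolute constants, then

$$\ln\mathcal N+\sum_{j=1}^Jt_j\le2G.\tag{15}$$

Choose a representative from each piece. All these choices are deterministic.

*Step 3: small-ball probability.* Suppose that the column bound holds and that $\|\Phi\mathbf x\|_2<\theta^{J_1}\sqrt M$ for some $K$-sparse unit vector $\mathbf x$. Its representative $\mathbf x^\circ$ then satisfies

$$\|\Phi\mathbf x^\circ\|_2\le(1+\nu\sqrt{2K})\sqrt M\,\theta^{J-1}\le\sqrt{M/L}\;\theta^{J-\ell+1}.\tag{16}$$

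Fix a representative, and put $V=V_{\mathbf x^\circ}$ and $\gamma=\theta^{-2(J-\ell+1)}$. Since $2\operatorname{Re}(V^*V)\succeq V^*V$,

$$\mathbb E\,e^{-\gamma\|V\mathbf g\|_2^2}=\det\big(I+2\gamma\operatorname{Re}(V^*V)\big)^{-1/2}\le\prod_h(1+\gamma\sigma_h(V)^2)^{-1/2}.$$

By (5),

$$\tfrac12\ln(1+\gamma\sigma_h(V)^2)\ge20\,\#\{1\le j\le J-\ell:\ r_j\ge h\}.$$

The right-hand sides sum over $h$ to $20G$. Markov's inequality and (14) now bound the probability of (16) by $e^{M/L-20G}\le e^{-18G}$.

*Step 4: union bound.* By (12), $(\ln2)\sum_{j=1}^J(r_j+1)\le13G$. Together with (15), this bounds the probability that (16) holds for some representative of a given group by

$$\mathcal Ne^{-18G}\le e^{-3G}\prod_{j=1}^J2^{-r_j-t_j-1}.$$

By (14), $e^{-3G}\le N^{-1}e^{-2J}$. The product sums to $1$ over all sequences of integers $r_j\ge1$, $t_j\ge0$. Summing also over $J$, the total probability is at most $1/N$.

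It remains to estimate $J_1$. We have $\ln^2\nu\le C(1+(L/M)\ln N)$ and $(L/M)\ln(eM)\le2\ln(eL)$. Hence $J_1\le C(L/M)\ln N+C\ln^2(eL)$, which proves (10). □

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $\Phi$ be $\kappa$-admissible, let $N=md$ and $1\le k\le m$, and suppose that*

$$0<p\le\frac c{\ln^2(e\kappa^2kd)},\qquad M\ge C\kappa^2kd\Big(1+p\ln\frac mk\Big).\tag{17}$$

*Then, with probability at least $1-2/N$, the bound (3) holds for all $\mathbf x,\mathbf y,\epsilon$ with $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$ and all minimizers of (1). In particular, for $\epsilon=0$, every block $k$-sparse signal is the unique minimizer for its measurements.*

**Proof.** Apply Theorem 3.1 with $K=4kd$. Since $\ln N=\ln(m/k)+\ln(kd)$, the quantity $B$ of Theorem 2.1 satisfies

$$\ln B\le C'\frac{\kappa^2kd}M\ln\frac mk+C'\ln^2(e\kappa^2kd)$$

for an absolute constant $C'$. For suitable $c$ and $C$, (17) gives $p\ln B\le\ln(4/3)$. □

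**Remark 3.1.** For a Gaussian convolution with any prescribed rows, or a Gaussian Gabor system, $Ckd$ measurements suffice once $p\le c/(\ln(m/k)+\ln^2(ekd))$. If also $\ln^2(ekd)\le\ln N$, then $p$ may be taken of order $1/\ln N$, and the constant in (3) is polynomial in $N$.

**Remark 3.2.** As in [1,4], the guarantee concerns global minimizers. We do not claim that an efficient algorithm finds them.

## 4. Optimality

We examine the two conditions in (17) in turn.

### 4.1. The number of measurements

Foucart, Pajor, Rauhut and Ullrich [3, Lemma 2.4] proved the following. If $l_p$-minimization with a real $M_0\times m$ matrix recovers all $2s$-sparse vectors, then $M_0\ge ps\ln(m/(4s))/\ln9$.

Together with the bound $M_0\ge2k$ required for uniqueness, this makes the order of $M$ in (17) optimal among all matrices when $d=\kappa=1$ and $2\le k\le m/2$. For $d>1$, the logarithmic term of (17) has a factor $d$ that is absent for independent entries [4]. Correlations make this factor necessary.

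**Proposition 4.1.** *Let $2\le k\le m/2$. Consider Gaussian convolution on $\mathbb Z_m\times\mathbb Z_d$, with blocks $\{n\}\times\mathbb Z_d$ and rows $\Omega_0\times\mathbb Z_d$. If (1) with $\epsilon=0$ recovers every block $k$-sparse signal, then $M\ge c\,kd(1+p\ln(m/k))$.*

**Proof.** On signals that are constant within blocks, $\Phi(\mathbf u\otimes\mathbf 1)=(A\mathbf u)\otimes\mathbf 1$ for a real matrix $A$ with $M/d$ rows. Also $\|\mathbf u\otimes\mathbf 1\|_{2,p}=\sqrt d\,\|\mathbf u\|_p$. Thus $l_p$-minimization with $A$ recovers all $k$-sparse vectors. Combine $M/d\ge2k$ with the quoted bound for $s=\lfloor k/2\rfloor$. □

For integer $\kappa^2$, multiply this matrix by $\kappa$ and append $(\kappa^2-1)M$ zero rows. The result is $\kappa$-admissible, so the factor $\kappa^2$ is needed as well.

### 4.2. The range of $p$

The next example is a Gabor system on $\mathbb F_2^n$ with several probes. It exploits a large algebraic family of sparse vectors, in the spirit of the lower bound for Walsh matrices in [16].

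**Proposition 4.2.** *Fix an integer $A\ge2$. For $k=2^n$, $M=Ak$ and $N=k^2+M$, there is a $1$-admissible matrix $\Phi$ for which the following hold with probability tending to one as $n\to\infty$.*

*(i) $s_k(\Phi)\le2^{-n^2/(4A)}$.*

*(ii) For every $p$ with $8A(\log_2A)/n^2<p\le1$, $l_p$-minimization fails to recover some $k$-sparse vector.*

**Proof.** Take independent standard Gaussians $g_{z,j}$ with $z\in\mathbb F_2^n$ and $1\le j\le A$. For $a,b\in\mathbb F_2^n$, set

$$(\Phi_0)_{(z,j),(a,b)}=(-1)^{b\cdot z}g_{z+a,j}.$$

Let $\Phi=[\Phi_0,W]$, where $W$ is an independent $M\times M$ standard Gaussian matrix. This matrix is $1$-admissible.

Let $\mathcal Q$ be the set of polynomial functions $f$ on $\mathbb F_2^n$ of degree at most two with $f(0)=0$. It has $2^{n(n+1)/2}$ elements. For $f\in\mathcal Q$, define $b_f(a)$ by $b_f(a)\cdot z=f(z+a)+f(z)+f(a)$. Let $\mathbf x_f$ have the entries $k^{-1/2}(-1)^{f(a)}$ at the $k$ positions $(a,b_f(a))$, and zeros elsewhere. Then

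$$(\Phi_0\mathbf x_f)_{z,j}=(-1)^{f(z)}\xi_j(f),\qquad\xi_j(f)=k^{-1/2}\sum_w(-1)^{f(w)}g_{w,j}.$$

Each $\boldsymbol\xi(f)$ is standard Gaussian in $\mathbb R^A$. The cross-covariance for $f,f'$ is $\rho I$, where $\rho=k^{-1}\sum_w(-1)^{f(w)+f'(w)}$.

For $f\ne f'$ we have $|\rho|\le1/2$, since a nonconstant polynomial of degree at most two takes each value on at least a quarter of the points. By Parseval's identity, the average of $\rho^2$ over all pairs is $1/k$.

Put $\eta=2^{-n^2/(4A)}$ and $\pi_0=\mathbb P(\|\boldsymbol\xi(f)\|_2\le\eta)\ge c_A2^{-n^2/4}$. A Gaussian measure gives a ball the most mass when the ball is centered at its mean. Conditioning on $\boldsymbol\xi(f)$ therefore gives, for $f\ne f'$,

$$\mathbb P\big(\|\boldsymbol\xi(f)\|_2\le\eta,\ \|\boldsymbol\xi(f')\|_2\le\eta\big)\le\pi_0^2(1-\rho^2)^{-A/2}\le\pi_0^2(1+C_A\rho^2).$$

By Chebyshev's inequality, the probability that no $f$ has $\|\boldsymbol\xi(f)\|_2\le\eta$ is at most $(\pi_0|\mathcal Q|)^{-1}+C_A/k$, which tends to zero. For such an $f$ we have $\|\Phi_0\mathbf x_f\|_2\le\sqrt k\,\eta$. This proves (i).

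With probability tending to one, $\|W^{-1}\|\le M$ [17]. The vectors $(\mathbf x_f,0)$ and $(0,W^{-1}\Phi_0\mathbf x_f)$ have the same measurements. For large $n$,

$$\frac{\|W^{-1}\Phi_0\mathbf x_f\|_p^p}{\|\mathbf x_f\|_p^p}\le\frac{M(M\sqrt k\,\eta)^p}{k^{1-p/2}}=A(Mk\eta)^p\le A\,2^{-pn^2/(8A)}<1.$$

This proves (ii). □

In this example $\ln N$ has order $\ln k$. For a large fixed $A$, independent Gaussian matrices therefore succeed up to $p$ of order $1/\ln k$, whereas this matrix already fails at order $1/\ln^2k$. The squared logarithms in (10) and (17) thus have the correct order.

## 5. Conclusion

For isotropic Gaussian matrices with bounded column covariance, mixed $l_2/l_p$-minimization needs only order $kd(1+p\ln(m/k))$ measurements, provided that $p\le c/\ln^2(ekd)$. This extends the benefit of nonconvexity to random convolutions, Toeplitz matrices and Gabor systems. Both the number of measurements and the range of $p$ are optimal in order for the class. For larger $p$, our argument does not decide whether order $kd\,[1+p(\ln(m/k)+\ln^2(ekd))]$ measurements always suffice.
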